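\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\mk}{\mathsf{mark}}

\title{Which Group Wins? A Decidability Dichotomy\\ for Opinion Dynamics with Intergroup Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with intergroup bias still reach consensus on a strongly connected
influence graph. This paper asks whether one can predict which group the
consensus belongs to. It considers a bias shared by all agents that is positive,
continuous, symmetric, and polynomial on each pair of opinion groups, with full
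trust inside at least one group. For these biases, comparing the consensus with a
threshold is decidable if and only if all sufficiently close opinions are fully
trusted. In every other case this comparison, reachability, and temporal model
checking are undecidable on one fixed unweighted directed graph. In particular,
in the three-group model of Paz, Rocha, Tob\'on, and Valencia, no algorithm
decides whether the consensus is conservative. The difficulty in that model is
not confined to ties. On weighted graphs, distinguishing a progressive consensus
from a conservative one is PSPACE-complete when the outcome is promised to have a
constant margin and to survive rounding errors of a given precision.
\end{abstract}

\section{Introduction}

Models of social learning describe how individuals revise their opinions after
hearing those of others. Two questions about such a model are basic: whether the
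community comes to agree, and what it agrees on.

The DeGroot model~\cite{degroot} answers both. Agents repeatedly average the
opinions of their contacts. On a strongly connected graph with self-influence
they reach consensus, and the consensus is a weighted mean of the initial
opinions. The weights solve a linear system, so the outcome can be computed in
polynomial time, however long the agents take to reach it.

Cognitive biases make the update non-linear~\cite{alvim}. In the
\emph{generalized-bias} models of Paz, Rocha, Tob\'on, and Valencia~\cite{paz},
the weight given to a contact depends on the current opinions. Their main example
is \emph{intergroup bias}: the opinion interval is divided among progressives,
moderates, and conservatives, and agents discount opinions from other groups.
Consensus survives this bias. That work does not determine the consensus value,
and it proposes reachability analysis and model checking of such models as a next
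step.

This paper shows how far that analysis can go. It has two main results.

The first is a dichotomy (Theorem~\ref{thm.main}). It covers every shared bias
that is positive, continuous, symmetric, and polynomial on each pair of groups,
with full trust inside some group. If all sufficiently close opinions are fully
trusted, the consensus value can be computed exactly. \emph{Every other bias in
the class can simulate arbitrary computations.} For each of them there is one
unweighted regular directed graph on which it is undecidable, from rational
initial opinions, whether the consensus exceeds a certain group boundary. It is
also undecidable whether a given agent ever changes group. This includes the bias
of~\cite{paz} without modification, as well as arbitrarily weak biases.

Undecidability depends on exact ties, since the consensus value can always be
approximated. The second result shows that prediction is also hard away from ties
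(Theorem~\ref{thm.robust}). For the bias of~\cite{paz} on graphs with binary
weights, it is PSPACE-hard to distinguish a consensus of at least $0.552$ from
one of at most $0.448$. A version of this problem that tolerates rounding errors
is PSPACE-complete.

State-dependent averaging was already known to be Turing-complete when the
weights may switch discontinuously according to rules designed for the
purpose~\cite{chazelle}. Here the rule is given in advance. It is continuous and
identical on all edges, it never removes an edge, and it drives every initial
state to consensus at a geometric rate. Only the graph and the initial opinions
can be chosen. Section~\ref{sec.concl} discusses earlier work further.

\section{Preliminaries}\label{sec.prelim}

The number of agents is $N$. The symbol $\one$ denotes an all-ones vector,
$e_i$ a coordinate vector, and $\norm{\cdot}$ the maximum norm. The
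\emph{spread} of a vector is the difference between its largest and smallest
entries. A non-negative matrix is \emph{stochastic} if its rows sum to $1$, and
\emph{doubly stochastic} if its columns do too.

Completeness for the classes $\Sigma^0_1$ and $\Pi^0_2$ refers to computable
many-one reductions. The halting problem is $\Sigma^0_1$-complete, and deciding
whether a program enumerates an infinite set is
$\Pi^0_2$-complete~\cite{soare}.

A \emph{counter machine} has finitely many states and finitely many counters
with values in $\mathbb N$. In each non-halting state it either increments a
counter and changes state, or tests a counter, decrements it if it is positive,
and branches on the test. Counter machines simulate Turing
machines~\cite{minsky}. One may therefore fix a machine $\mathcal M$, taking an
input $n\ge2$ in a counter, with two non-initial states $\halt$ and $\mk$ such
that:
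\begin{itemize}
\item the set of inputs on which $\mathcal M$ halts is $\Sigma^0_1$-complete,
  and $\mathcal M$ empties its counters before halting;
\item $\mathcal M$ never halts on odd inputs, and the set of odd inputs on which
  it visits $\mk$ infinitely often is $\Pi^0_2$-complete;
\item there is no transition from $\mk$ to itself.
\end{itemize}

A \emph{configuration} is written as a vector
$z=(z_0,\dots,z_{d-1})\in\mathbb N^d$. It consists of the constant $z_0=1$, one
indicator $z_q$ for each state $q$, and the counters. The unique halting
configuration is $z^\dagger$. For input $n$, the configuration after $k$ steps is
$\bar z^k$, and the halting time is $k^*\in\{1,2,\dots,\infty\}$. Note that
$\norm{\bar z^k}\le n+k$.

\section{Intergroup-bias Opinion Models}

This section recalls the model of~\cite{paz}, specifies the class of biases, and
states the prediction problem.

\begin{definition}
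An \emph{influence graph} $G$ is a directed graph on the agents $1,\dots,N$. Each
edge $(j,i)$ has a positive rational weight $I_{j,i}$, the influence of $j$ on
$i$, and non-edges have weight $0$. The graph is \emph{admissible} if it is
strongly connected and every agent has a self-loop. Its \emph{influence matrix}
is the stochastic matrix with entries $P_{ij}=I_{j,i}/\sum_k I_{k,i}$.
\end{definition}

\subsection{Updates with Group Assessments}

\begin{definition}\label{def.assess}
Partition $[0,1]$ into finitely many intervals of positive length with rational
endpoints, called \emph{groups}. Endpoints other than $0$ and $1$ are
\emph{boundaries}. A \emph{group assessment} is a continuous function
$a:[0,1]^2\to(0,1]$ such that:
\begin{enumerate}
\item $a(x,y)=a(y,x)$;
\item on the product of any two groups, $a$ is a polynomial with rational
  coefficients;
\item at least one group is \emph{trusting}: $a(x,y)=1$ for all $x,y$ in it.
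\end{enumerate}
It is \emph{locally unbiased} if $a=1$ on a neighborhood of the diagonal
$\{x=y\}$.
\end{definition}

Given an admissible graph and an initial state $x^0\in[0,1]^N$, opinions evolve
by $x^{t+1}=\mu_G(x^t)$, where
\begin{equation}\label{eq.update}
  \mu_G(x)_i=x_i+\sum_j P_{ij}\,a(x_i,x_j)(x_j-x_i).
\end{equation}
This is a generalized-bias model in the sense of~\cite{paz}, with bias factors
$\alpha_{i,j}(x)=a(x_i,x_j)$ for $i\ne j$. The factors $\alpha_{i,i}$ have no
effect on the update and may be set to $1/2$. At time $t$, agent $i$ belongs to
the group containing $x_i^t$.

\subsection{The Prediction Problem}

The following facts are elementary. The first is the consensus theorem
of~\cite{paz} in the present setting.

\begin{lemma}\label{lem.basic}
Let $a$ be a group assessment and $G$ an admissible graph.
\begin{enumerate}
\item The intervals $[\min_i x_i^t,\max_i x_i^t]$ are nested. Every $N$ steps
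  their length shrinks by a factor less than $1$ that depends only on $a$ and
  $G$. Their common point is the \emph{consensus value} $v(G,x^0)$.
\item If $a$ is locally unbiased, or if $I_{i,j}=I_{j,i}$ for all $i,j$, then
  $v(G,x^0)$ is rational and can be computed exactly from $G$ and a rational
  $x^0$.
\item If $x^0$ is rational and $v(G,x^0)$ is not a boundary, one can compute a
  time after which no agent changes group.
\end{enumerate}
\end{lemma}

\begin{definition}
The problem $\textsc{Winner}(a)$ asks, given an admissible graph $G$, a rational
state $x^0$, and a rational number $c$, whether $v(G,x^0)>c$.
\end{definition}

By part~3, every linear temporal property of the agents' groups can be checked
under the promise that the consensus is not a boundary. The next section shows
that this promise cannot be dropped.

\section{Universality and Undecidability}\label{sec.main}

This section states four lemmas and then the dichotomy. In the lemmas, $a$ is a
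group assessment that is not locally unbiased.

There is then a boundary $c$ of a trusting group such that $a$ is not identically
$1$ near $(c,c)$. Indeed, if $a=1$ near $(c,c)$, the group on the other side of
$c$ is also trusting, because $a$ is piecewise polynomial. If this happened at
every boundary of every trusting group, $a$ would be locally unbiased. After
replacing each opinion $x$ by $1-x$ if necessary, the trusting group lies to the
right of $c$.

Write $u=x-c\one$. Equation~\eqref{eq.update} becomes
\begin{equation}\label{eq.local}
\begin{gathered}
  u^{t+1}=Pu^t+Q(u^t),\qquad Q(u)_i=\sum_jP_{ij}\,\tilde g(u_i,u_j),\\
  \tilde g(x,y)=\bigl(a(c+x,c+y)-1\bigr)(y-x).
\end{gathered}
\end{equation}
Near the origin, $\tilde g$ is a polynomial on each closed quadrant. Let $p\ge2$
be the least degree that occurs in these four polynomials, and put
\[
  g(x,y)=\lim_{s\downarrow0}s^{-p}\tilde g(sx,sy),\qquad
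  Q_0(u)_i=\sum_jP_{ij}\,g(u_i,u_j).
\]
The function $g$ is continuous, antisymmetric, and not identically zero. On each
quadrant it is a homogeneous polynomial of degree $p$ divisible by $y-x$, and it
vanishes for $x,y\ge0$. Moreover, $Q(u)=Q_0(u)+O(\norm u^{p+1})$.

The first lemma extracts two tools from $g$. Part~1 gives a standard
non-linearity with which to compute. Part~2 gives a way to move the mean opinion.

\begin{lemma}\label{lem.tools}
\leavevmode
\begin{enumerate}
\item There are integers $r\ge1$ and $m\ge0$ with $r+m=p$ and $m\ne1$, and
  finitely many rationals $\tau_k,\lambda_k$ with
  $\sum_k\tau_k=\sum_k\tau_k\lambda_k=0$, such that
  \[
    \sum_k\tau_k\,g(\lambda_kx,y)=\phi(x)\psi(y),\qquad \phi(x)=x^{r-1}|x|.
  \]
  Here $\psi(y)=\psi_\pm y^m$ for $\pm y\ge0$. The constants $\psi_+$ and
  $\psi_-$ are not both zero, and they are equal if $m=0$.
\item Let $(w_1,w_2)=(1,-1)$ and $(\omega_3,\omega_4,\omega_5)=(1,-2,1)$. There
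  are rationals $\chi_1,\dots,\chi_5$ with $\chi_3-2\chi_4+\chi_5=0$ and
  \[
    \Delta=\sum_{i=1}^2\sum_{j=3}^5w_i\,\omega_j\,g(\chi_i,\chi_j)\ne0.
  \]
\end{enumerate}
\end{lemma}

The function $\phi$ can execute a machine instruction without amplifying errors.

\begin{lemma}\label{lem.machine}
There are finitely many rational linear forms $\ell$ on $\R^d$ and vectors
$v_\ell\in\Q^d$ such that $\Phi(z)=\sum_\ell v_\ell\,\phi(\ell(z))$ has the
following property. If $\bar z$ is a non-halting configuration with successor
$\bar z'$, then
\[
  \Phi(\bar z+f)=\bar z'+f\qquad\text{whenever }f_0=0\text{ and }\norm f\le1/6.
\]
\end{lemma}

Near consensus, the linear part of~\eqref{eq.local} normally dominates the bias.
The graph in the next lemma is chosen so that unbiased agents would agree exactly
after four rounds. Whatever disagreement remains is produced by the bias, and it
encodes the next configuration of $\mathcal M$. The graph must also keep the mean
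opinion exactly at $c$. For this reason, influence is asymmetric only between
agents who stay in the trusting group.

\begin{lemma}\label{lem.graph}
Let $\varsigma\in\{-1,1\}$. There are an integer $N$, a set of agents called
\emph{sensors}, a number $\eta_0\in(0,1/6]$, an injective matrix
$K\in\Q^{N\times d}$, and a matrix $B\in\Q^{N\times N}$ with entries as small as
desired, for which the following hold. Let $\mathcal Z$ be the set of $z$ with
$z_0=1$ that lie within $\eta_0$ of a non-halting configuration.
\begin{enumerate}
\item The matrix $P=\frac1N\one\one\tr+B$ is positive and doubly stochastic.
  Also $B^4=0$, and $B^3$ has the same range as $K$.
\item If $i$ is a sensor, then $P_{ij}=P_{ji}$ for all $j$. Otherwise
  $(Kz)_i\ge1/2$ for all $z\in\mathcal Z$.
\item For $z\in\mathcal Z$ one has $B^3Q_0(Kz)=\kappa(z)K\Phi(z)$, where
  $C^{-1}\le\kappa(z)\le C\norm z^p$ for a constant $C$.
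\item The number $\one\tr Q_0(Kz^\dagger)$ is non-zero and has sign $\varsigma$.
\item Two agents $i_1,i_2$ satisfy $(Kz)_{i_1}=z_0-2z_\halt$ and
  $(Kz)_{i_2}=z_0-2z_\mk$.
\end{enumerate}
\end{lemma}

On this graph, four rounds of updates perform one instruction.

\begin{lemma}\label{lem.sim}
Fix the graph of Lemma~\ref{lem.graph} and a sufficiently small $\eta>0$. From
each input $n$ one can compute a rational $u^0$ with $\norm{u^0}\le\eta$ such
that:
\begin{enumerate}
\item for every $t\le4k^*+1$,
  \begin{equation}\label{eq.ansatz}
    u^t=s_t(Kz^t+h^t),\qquad
    \norm{z^t-\bar z^{\lfloor t/4\rfloor}}\le\eta,\qquad \norm{h^t}\le\eta,
  \end{equation}
  where $s_t>0$ and $z^t_0=1$;
\item the consensus value $v$ equals $c$ if $\mathcal M$ does not halt on $n$,
  and $\varsigma(v-c)>0$ if it does.
\end{enumerate}
\end{lemma}

\begin{theorem}[Dichotomy for Intergroup Bias]\label{thm.main}
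Let $a$ be a group assessment. Then $\textsc{Winner}(a)$ is decidable if and only
if $a$ is locally unbiased.

If $a$ is not locally unbiased, there are a boundary $c$, a single admissible
graph $G$, and agents $i_1,i_2$ for which the following hold, with the rational
state $x^0$ as the only input.
\begin{enumerate}
\item Deciding whether $v(G,x^0)>c$ is $\Sigma^0_1$-complete.
\item Deciding whether $i_1$ ever changes group is $\Sigma^0_1$-complete.
\item Deciding whether $i_2$ changes group infinitely often is
  $\Pi^0_2$-complete.
\end{enumerate}
The graph can be taken unweighted and regular. Alternatively, it can be taken
complete, with weights arbitrarily close to uniform. In both cases the initial
opinions can be restricted to any prescribed rational open interval around $c$.
\end{theorem}

The lemmas and the theorem are proved in Appendix~\ref{app.proofs}.

\section{Three Ideological Groups: A Case Study}\label{sec.case}

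In~\cite{paz}, the progressives hold opinions in $[0,0.45)$, the moderates in
$[0.45,0.55]$, and the conservatives in $(0.55,1]$. The assessment defined there
by cases can be written in one formula:
\begin{equation}\label{eq.astar}
  a_*(x,y)=\frac{3+\gamma(20x-10)\,\gamma(20y-10)}4,\qquad
  \gamma(w)=\max\{-1,\min\{1,w\}\}.
\end{equation}
It equals $1$ between two progressives or two conservatives, and $1/2$ between a
progressive and a conservative. Thus $a_*$ is a group assessment. At the boundary
$c=0.55$, with $x^-=\max\{-x,0\}$ and $x,y$ small,
\[
  a_*(c+x,c+y)=1-5x^--5y^-+100\,x^-y^-.
\]
The construction of Section~\ref{sec.main} therefore applies at this boundary.

\begin{corollary}
For the assessment $a_*$ there is a fixed unweighted admissible graph on which it
is undecidable, given rational initial opinions, whether the consensus is
conservative. On that graph it is also undecidable whether a given conservative
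agent ever becomes a moderate.
\end{corollary}

The same holds for $1-\beta(1-a_*)$ for every rational $\beta\in(0,1]$, so the
bias may be arbitrarily weak.

\paragraph{Outcomes with a Margin.}
A practical analysis would use finite precision and would accept failure on near
ties. The next problem makes both concessions. A \emph{$k$-bit run} is a sequence
of states $y^t\in[0,1]^N$ with $\norm{y^0-x^0}\le2^{-k}$ and
$\norm{y^{t+1}-\mu_G(y^t)}\le2^{-k}$ for all $t$.

\begin{definition}
An instance of \textsc{Robust Winner} consists of an admissible graph and a
rational state $x^0$, both written in binary, and an integer $k$ written in
unary. The assessment is $a_*$. It is promised that one of the following holds,
and the problem is to decide which:
\begin{enumerate}
\item every $k$-bit run reaches $[0.552,1]^N$ within $2^{k-4}$ steps;
\item every $k$-bit run reaches $[0,0.448]^N$ within $2^{k-4}$ steps.
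\end{enumerate}
\end{definition}

The exact trajectory is a $k$-bit run. Hence the consensus is conservative in the
first case and progressive in the second.

\begin{theorem}[Prediction with a Margin]\label{thm.robust}
\textsc{Robust Winner} is PSPACE-complete. In particular, for $a_*$ and graphs
with binary weights, approximating the consensus value to within $0.05$ is
PSPACE-hard.
\end{theorem}

The proof, in Appendix~\ref{app.robust}, uses a different mechanism. A moderate
who listens equally to two sufficiently distant opposite camps is unstable,
because leaning toward one camp increases its weight. Such an agent can store a
bit. A circuit of these agents solves a PSPACE-complete problem, and five further
agents carry the whole network to the side indicated by the answer.

\section{Concluding Remarks}\label{sec.concl}

This paper classified group assessments by whether their consensus can be
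compared with a threshold. The decidable ones are exactly those under which all
close opinions interact as in the DeGroot model. For the assessment
of~\cite{paz}, prediction is also hard with a constant margin. Both results need
bias and asymmetric influence together: if either is absent, the consensus value
is given by linear algebra.

Earlier work on this family of models concerns whether consensus occurs. This
includes disagreement biases~\cite{alvim}, generalized biases~\cite{paz}, and
changing influence with partial synchrony~\cite{paz2}.

The closest computational result is Chazelle's proof that diffusive influence
systems are Turing-complete~\cite{chazelle}. Their matrices are piecewise constant
functions of the whole state, and the discontinuities perform the tests. The idea
of storing a computation in the ratios of shrinking opinions is taken from that
work. Undecidability is also known for saturated linear systems~\cite{blondel},
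for basins of attraction of analytic systems~\cite{graca}, and for positivity
under polynomial maps~\cite{poly}. None of these systems is restricted to
averaging with a prescribed pairwise rule. Embeddings of signed matrices in
stochastic ones appear in the study of Markov
reachability~\cite{akshay,vahanwala}. The construction here combines such an
embedding with a nilpotent linear part and with a conservation law that fails
precisely when the machine halts.

PSPACE-hardness is known for the convergence of binary majority
dynamics~\cite{chistikov} and for Bayesian opinion exchange~\cite{hazla}. In
Theorem~\ref{thm.robust} convergence is guaranteed and the agents only average.
Its proof uses dual-rail logic, as in~\cite{chistikov}, and its clocked majority
gates follow the principle of Goto's parametron~\cite{goto}.

Several questions remain. The proof of Theorem~\ref{thm.main} uses symmetry and a
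trusting group. It does not cover asymmetric assessments, confirmation bias of
the form $1-|x-y|$, or graphs in which every agent must have large
self-influence. The graphs of Theorem~\ref{thm.robust} have exponentially small
weights, and the complexity on unweighted graphs is left open. Finally, for
locally unbiased assessments the dichotomy concerns only the consensus value.
Reachability for them includes the corresponding questions for Markov
chains~\cite{akshay,vahanwala}, which are not addressed here.

\begin{thebibliography}{99}
\bibitem{akshay} S.~Akshay, T.~Antonopoulos, J.~Ouaknine, and J.~Worrell.
Reachability problems for Markov chains. \emph{Inform. Process. Lett.} 115, 2015.
\bibitem{alvim} M.~S. Alvim, A.~Gaspar da Silva, S.~Knight, and F.~Valencia.
A multi-agent model for opinion evolution under cognitive biases.
arXiv:2402.17615, 2024.
\bibitem{blondel} V.~Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis.
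The stability of saturated linear dynamical systems is undecidable.
\emph{J. Comput. System Sci.} 62, 2001.
\bibitem{chazelle} B.~Chazelle. Diffusive influence systems.
\emph{SIAM J. Comput.} 44(5):1403--1442, 2015.
\bibitem{chistikov} D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini.
Convergence of opinion diffusion is PSPACE-complete. \emph{AAAI}, 2020.
arXiv:1912.09864.
\bibitem{degroot} M.~H. DeGroot. Reaching a consensus.
\emph{J. Amer. Statist. Assoc.} 69, 1974.
\bibitem{goto} E.~Goto. The parametron, a digital computing element which
utilizes parametric oscillation. \emph{Proc. IRE} 47, 1959.
\bibitem{graca} D.~S. Gra\c{c}a and N.~Zhong. An analytic system with a
computable hyperbolic sink whose basin of attraction is non-computable.
arXiv:1409.1163.
\bibitem{hazla} J.~H\k{a}z{\l}a, A.~Jadbabaie, E.~Mossel, and M.~A. Rahimian.
Reasoning in Bayesian opinion exchange networks is PSPACE-hard.
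arXiv:1809.01077.
\bibitem{minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{paz2} J.~Paz, S.~Knight, C.~Ram\'irez, C.~Rocha, and F.~Valencia.
Consensus via generating sets in multi-agent opinion dynamics under changing
influence, bias, and partial synchrony. arXiv:2612.29749, 2026.
\bibitem{paz} J.~Paz, C.~Rocha, L.~Tob\'on, and F.~Valencia. Consensus in models
for opinion dynamics with generalized-bias. arXiv:2409.10809, 2024.
\bibitem{poly} \emph{Positivity is undecidable for polynomial maps}.
arXiv:2612.22225, 2026.
\bibitem{soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.
\bibitem{vahanwala} M.~Vahanwala. Skolem and positivity completeness of ergodic
Markov chains. \emph{Inform. Process. Lett.}, 2024.
\end{thebibliography}

\appendix

\section{Proofs}\label{app.proofs}

\subsection{Lemma~\ref{lem.basic}}

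Write $\mu_G(x)=A(x)x$, where $A(x)_{ij}=P_{ij}a(x_i,x_j)$ for $i\ne j$ and the
rows of $A(x)$ sum to $1$. Since $a\le1$, one has $A(x)_{ii}\ge P_{ii}$. Thus
$A(x)$ is stochastic and $A(x)\ge(\min a)P$ entrywise. A product of $N$ such
matrices dominates the positive matrix $(\min a)^NP^N$, so it contracts the
spread by a fixed factor. This proves part~1.

Let $\pi$ be the stationary probability vector of $P$, which is rational. If $a$
is locally unbiased, iterate exactly until the spread is so small that all
assessments equal $1$. From then on $x^{t+1}=Px^t$, so $v=\pi\tr x^t$. If the
weights are symmetric, then $\pi_iP_{ij}=\pi_jP_{ji}$. Since $a(x,y)(y-x)$ is
antisymmetric, $\pi\tr x^t$ is constant and $v=\pi\tr x^0$. This proves part~2.

For part~3, iterate until all agents lie in one group. This happens if $v$ is not
a boundary, and by part~1 they never leave that group. \qed

\subsection{Lemma~\ref{lem.tools}}

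\paragraph{Part 1.}
Let $g_{++},g_{+-},g_{-+},g_{--}$ be the polynomials representing $g$ on the four
quadrants, indexed by the signs of $x$ and $y$. Consider the two jumps
$j_\pm=g_{+\pm}-g_{-\pm}$. If both vanished, then $g_{-+}=g_{++}=0$.
Antisymmetry would give $g_{+-}=0$, and then $g_{--}=0$. This contradicts
$g\ne0$.

A non-zero jump is divisible by $x$, since $g$ is continuous, and also by $y-x$.
It therefore contains at least two monomials $x^ry^m$ with $r\ge1$ and $r+m=p$.
Choose one with $m\ne1$, and let $\psi_\pm$ be its coefficient in $j_\pm$. If
$m=0$, continuity across $y=0$ gives $\psi_+=\psi_-$.

By Vandermonde's determinant there are rationals $t_1,\dots,t_{p+1}$ such that,
for $0\le i\le p$, the sum $\sum_kt_kk^i$ is $1$ if $i=r$ and $0$ otherwise.
Consider the operator
\[
  \mathcal Lf(x)=\sum_{k=1}^{p+1}t_k\bigl(f(kx)-(-1)^rf(-kx)\bigr).
\]
Suppose that $f$ is a polynomial of degree at most $p$ on each closed half-line.
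Let $b_+$ and $b_-$ be its coefficients of $x^r$ on the positive and negative
half-lines. Then $\mathcal Lf(x)=(b_+-b_-)x^{r-1}|x|$. Write
$\mathcal Lf(x)=\sum_k\tau_kf(\lambda_kx)$. The choices $f=1$, $f(x)=x$, and
$f=g(\cdot,y)$ give the three required identities.

\paragraph{Part 2.}
Suppose that $\Delta=0$ for all rational choices. By continuity, it vanishes for
all real choices. Then $y\mapsto g(x,y)-g(0,y)$ is continuous with zero second
differences, so it is affine:
\[
  g(x,y)=g(0,y)+g(x,0)+b(x)y.
\]
Setting $y=x$ and using antisymmetry gives $b(x)=0$ for $x\ne0$. For $x>0>y$ it
follows that $g(x,y)=g(0,y)$, a multiple of $y^p$. This polynomial is divisible
by $y-x$, so it is zero. Hence $g(0,\cdot)=0$, and the displayed identity gives
$g=0$, a contradiction. \qed

\subsection{Lemma~\ref{lem.machine}}

Put $h=1/(3r)$ and
\[
  \sigma(x)=\frac12+\frac1{2\,r!\,h^r}\sum_{k=0}^r(-1)^{r-k}\binom rk
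  \phi\bigl(x-\tfrac23+kh\bigr).
\]
The $r$-th difference of $x^r$ with step $h$ is $r!\,h^r$. Hence $\sigma(x)=0$
for $x\le1/3$ and $\sigma(x)=1$ for $x\ge2/3$.

For a non-halting state $q$, let $b_q\in\mathbb Z^d$ be the change of
configuration made by its increment, or by the non-zero branch of its test. If
$q$ tests the counter $j(q)$, let $b_q+b_q'$ be the change made by the zero
branch. Consider the map
\[
  z\mapsto z+\sum_qb_q\,\sigma(z_q)
  +\sum_{q\text{ a test}}b_q'\,\sigma(z_q-z_{j(q)}).
\]
At a configuration, $z_q-z_{j(q)}$ is $1$ when the zero branch of $q$ is taken,
and is at most $0$ otherwise. So the map sends $\bar z$ to $\bar z'$. A
perturbation of norm at most $1/6$ changes no value of $\sigma$, so the map sends
$\bar z+f$ to $\bar z'+f$.

It remains to express this map in the required form at these points. Since
$z_0=1$, constants inside $\phi$ can be replaced by multiples of $z_0$, and
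constants outside by multiples of $\phi(z_0)$. Since $z_j>-1$, one has
$\phi(z_j+kz_0)=(z_j+k)^r$ for $k=1,\dots,r+1$. These polynomials span all
rational polynomials in $z_j$ of degree at most $r$, including $z_j$ itself.
\qed

\subsection{Lemma~\ref{lem.graph}}

\paragraph{The agents.}
Each agent is assigned a linear form in $z$, and these forms are the rows of $K$.
Let $\Lambda(z)=\sum_jz_j$, and let $L$ be a large integer. The agents that are
not sensors are:
\begin{itemize}
\item $d+1$ \emph{memory agents}, with forms $z_0$ and $z_0+z_j$ for $0\le j<d$;
\item one agent $o$, with form $z_0$;
\item five \emph{flags}, with forms $z_0+(\chi_j-1)z_\halt$ for $1\le j\le5$;
\item for each sensor $s$, four \emph{relays} $b_s^+,b_s^-,d_s^+,d_s^-$, with
  form $z_0$.
\end{itemize}
The sensors are:
\begin{itemize}
\item one agent $(\ell,k)$ with form $\lambda_k\ell$, for each $\ell$ in
  Lemma~\ref{lem.machine} and each $k$ in Lemma~\ref{lem.tools};
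\item the agents $i_1,i_2$, with the forms in part~5;
\item one agent with form $\pm L\Lambda$, the sign chosen so that
  $\psi_\pm\ne0$;
\item $L$ agents with a common form, chosen so that $\one\tr K=0$.
\end{itemize}
The memory agents make $K$ injective. Choose $\eta_0\le\min\{1/6,1/(4d)\}$ so
small that every non-sensor has form at least $1/2$ on $\mathcal Z$. Then also
$\Lambda(z)\ge\norm z/2\ge1/2$ on $\mathcal Z$.

Put $J(z)=\sum_i\psi((Kz)_i)$. If $m=0$, this is a non-zero constant. Suppose
that $m\ge2$. There are $O(L)$ agents, and all forms except $\pm L\Lambda$ have
coefficients bounded independently of $L$. Therefore
\[
  J(z)=\psi_\pm(\pm L\Lambda(z))^m+O(L\norm z^m),
\]
and the first term dominates on $\mathcal Z$ when $L$ is large. Fix such an $L$.
In both cases $J$ has a constant sign $\varsigma_J$ on $\mathcal Z$, and
$C^{-1}\le|J(z)|\le C\norm z^p$ there.

Define a matrix $T$ with one column in $\Q^d$ for each sensor. The column of
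$(\ell,k)$ is $\varsigma_J\tau_kv_\ell$, and the other columns are zero. Define
$S,F,D$, each with one column in $\Q^N$ for each sensor $s$. These columns are,
respectively,
\[
  e_s,\qquad e_{b_s^+}-e_{b_s^-},\qquad e_{d_s^+}-e_{d_s^-}.
\]
For $z\in\mathcal Z$ and $u=Kz$, let $\Gamma_i=\sum_jg(u_i,u_j)$.
Lemma~\ref{lem.tools} gives
\begin{equation}\label{eq.T}
  T\one=0,\qquad TS\tr K=0,\qquad TS\tr\Gamma=|J(z)|\,\Phi(z).
\end{equation}
By Lemma~\ref{lem.machine}, $\Phi(\mathcal Z)$ contains a relatively open subset
of $\{z_0=1\}$. Hence $T$ is onto.

\paragraph{The weights.}
For each $u\in\R^N$ there is a unique pair $(\lambda,z)$ such that $u$ and
$\lambda\one+Kz$ agree on the memory agents. Put $\Pi u=S\tr(\lambda\one+Kz)$.
The rational linear map $\Pi$ reads only the memory agents. It satisfies
$\Pi\one=\one$, $\Pi K=S\tr K$, and, by~\eqref{eq.T}, $T\Pi=0$. Define
\begin{gather*}
  W=S\tr KT,\qquad H=2(S-e_o\one\tr)+\tfrac12FW+D,\\
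  Z=\tfrac12D\tr,\qquad Y=\tfrac12(F\tr-WZ),\qquad X=S\tr-\Pi-2Z.
\end{gather*}
The columns of $S,F,D$ have disjoint supports, which avoid $o$ and the memory
agents. Also $F\tr K=D\tr K=0$. Direct multiplication gives
\[
  \begin{pmatrix}X\\Y\\Z\end{pmatrix}
  \begin{pmatrix}S&F&H&K&\one\end{pmatrix}
  =\begin{pmatrix}
    \mathrm{Id}&0&0&0&0\\0&\mathrm{Id}&0&0&0\\0&0&\mathrm{Id}&0&0
  \end{pmatrix}.
\]
Set $M=FX+HY+KTZ$. Then $MS=F$, $MF=H$, $MH=KT$, and $MK=0$. Consequently,
\[
  M^3=KTX,\qquad M^4=0.
\]
Moreover $M\one=0$, $\one\tr M=0$, and $S\tr M=2Y+WZ=F\tr$.

Regard $w$ and $\omega$ from Lemma~\ref{lem.tools} as vectors supported on the
flags $1,2$ and $3,4,5$, respectively. Both have sum zero. The maps $X,Y,Z$ read
no flag, so $Mw=0$. The relation $\chi_3-2\chi_4+\chi_5=0$ gives
$\omega\tr K=0$, and hence $\omega\tr M=0$. Also $\omega\tr w=0$. Put
\[
  B=\epsilon\,(M+L'w\omega\tr).
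\]
The rational $L'$ is chosen below, and the rational $\epsilon>0$ is then taken
small enough to make $P$ positive. One has $B^2=\epsilon^2M^2$. Since $T$ and $X$
are onto, part~1 follows. The identities $BS=\epsilon F$ and
$S\tr B=\epsilon F\tr$ give part~2. Part~5 holds by construction.

\paragraph{The non-linear terms.}
Let $u=Kz$ with $z\in\mathcal Z$. Pairs of non-sensors contribute nothing to
$Q_0(u)$, since their entries in $u$ are positive. The only non-zero entries of
$B$ in the row or column of a sensor $s$ join it to $b_s^+$ and $b_s^-$. They
have opposite signs, and both relays have value $1$. It follows that
\[
  Q_0(u)=\tfrac1N\Gamma+\epsilon\sum_sg(1,u_s)\,(e_{b_s^+}-e_{b_s^-}).
\]
The last sum lies in the range of $F$, so $X$ annihilates it. Also $Z\Gamma=0$,
because $d_s^+$ and $d_s^-$ have the same value. Using $T\Pi=0$
and~\eqref{eq.T},
\[
  B^3Q_0(u)=\frac{\epsilon^3}NKTS\tr\Gamma=\frac{\epsilon^3|J(z)|}N\,K\Phi(z).
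\]
This is part~3.

Finally, at $Kz^\dagger$ the flags have the values $\chi_1,\dots,\chi_5$. The
uniform part of $P$ contributes nothing to $\one\tr Q_0$, by antisymmetry. Hence
$\one\tr Q_0(Kz^\dagger)=\epsilon(\Delta_0+L'\Delta)$, where $\Delta_0$ is the
contribution of $M$. Since $\Delta\ne0$, one can choose $L'$ so that this number
has sign $\varsigma$. \qed

\subsection{Lemma~\ref{lem.sim}}

Constants in this proof depend only on $a$ and the data of
Lemma~\ref{lem.graph}. Take $\eta\le\eta_0$ smaller than the length of every
group. Let $\delta=n^{-C_*}$, where the integer $C_*$ will be large depending on
$\eta$, but not on $n$. Put $\varepsilon_k=\delta^{p^k/2}$. Since
$n+k\le n^{k+1}$, for every fixed $C$,
\begin{equation}\label{eq.sum}
  \sum_{k\ge0}(n+k)^C\varepsilon_k\longrightarrow0
  \quad\text{as }C_*\to\infty,\text{ uniformly in }n\ge2.
\end{equation}

\paragraph{The initial state.}
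By Lemma~\ref{lem.graph}(1) and $B\one=0$, a fixed rational linear map produces
from $\bar z^0$ a vector $y$ with $\one\tr y=0$ and $B^3y=K\bar z^0$. In
particular $\norm y=O(n)$. Set
\[
  u^0=\delta^4B^3y+\delta^5B^2y+\delta^6By+\delta^7y.
\]
Then $\one\tr u^0=0$. By Lemma~\ref{lem.basic}, for all $t$ one has
$\norm{u^t}\le\norm{u^0}=O(n\delta^4)$, which is at most $\eta$ for large $C_*$.
Each non-linear term is therefore $O(n^p\delta^8)$. Since $B^4=0$,
\[
  u^t=\delta^{4+t}\bigl(K\bar z^0+O(n^p\delta)\bigr),\qquad t=0,1,2,3.
\]
This gives~\eqref{eq.ansatz} for these four times, with $s_t=\delta^{4+t}$,
$z^t=\bar z^0$, and $\norm{h^t}=O(n^p\delta)$.

\paragraph{Conservation.}
Suppose that~\eqref{eq.ansatz} holds at a time $t<4k^*$. By
Lemma~\ref{lem.graph}(2), all non-sensors then lie in the trusting group. So for
every pair $i,j$, either $P_{ij}=P_{ji}$ or $\tilde g(u_i^t,u_j^t)=0$. Hence
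\begin{equation}\label{eq.cons}
  \one\tr u^{t+1}-\one\tr u^t=\one\tr Q(u^t)
  =\tfrac12\sum_{i,j}(P_{ij}-P_{ji})\,\tilde g(u_i^t,u_j^t)=0.
\end{equation}
This identity is exact.

\paragraph{The induction.}
Write $k=\lfloor t/4\rfloor$. The representation~\eqref{eq.ansatz} is proved by
induction together with the error bounds~\eqref{eq.errors} below and
\begin{equation}\label{eq.scale}
  \bigl|p^{-k}\log_\delta s_t-(4+t-4k)\bigr|\le1/8.
\end{equation}
When~\eqref{eq.scale} holds at $t$ and $t+1$, it gives
\begin{equation}\label{eq.gap}
  s_t\le\varepsilon_k,\qquad s_{t+1}\le\varepsilon_ks_t.
\end{equation}
Indeed, the exponents of $s_{t+1}$ and $s_t$ differ by at least $\frac34p^k$ if
$t\ne4k+3$. If $t=4k+3$, they differ by at least
$(\frac{31}8p-\frac{57}8)p^k\ge\frac58p^k$.

Assume that these statements hold up to time $t+3$, where $t+4\le4k^*+1$.
By~\eqref{eq.cons}, the vectors $u^t,\dots,u^{t+3}$ have sum zero, so $P$ acts on
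them as $B$. Since $B^4=0$,
\[
  u^{t+4}=B^3Q(u^t)+B^2Q(u^{t+1})+BQ(u^{t+2})+Q(u^{t+3}).
\]
By~\eqref{eq.gap} and homogeneity,
\[
  u^{t+4}=s_t^p\Bigl(B^3Q_0(Kz^t+h^t)
  +O\bigl((n+k)^{p+1}\varepsilon_k\bigr)\Bigr).
\]
The map $Q_0$ has Lipschitz constant $O(R^{p-1})$ on the ball of radius $R$.
Since $z^t\in\mathcal Z$ and $B^3$ takes values in the range of $K$,
Lemma~\ref{lem.graph}(3) gives
\[
  B^3Q_0(Kz^t+h^t)=\kappa(z^t)K\bigl(\Phi(z^t)+f\bigr),\qquad
  \norm f=O\bigl((n+k)^{p-1}\norm{h^t}\bigr).
\]
The bound already obtained for $h^t$, together with~\eqref{eq.sum}, makes
$\norm f\le1/2$. Define
\[
  s_{t+4}=s_t^p\,\kappa(z^t)(1+f_0),\qquad z^{t+4}=\frac{\Phi(z^t)+f}{1+f_0},
\]
and define $h^{t+4}$ by the equality in~\eqref{eq.ansatz}. Then $z_0^{t+4}=1$ and
\begin{equation}\label{eq.errors}
  \norm{h^{t+4}}\le C(n+k)^{p+1}\varepsilon_k,\qquad
  \norm{z^{t+4}-\Phi(z^t)}\le C(n+k)^p\norm{h^t}.
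\end{equation}

By Lemma~\ref{lem.machine}, $\Phi(z^t)-\bar z^{k+1}=z^t-\bar z^k$. So the errors
in $z$ simply add along each residue class of $t$ modulo $4$. By~\eqref{eq.sum},
their total and $\norm{h^{t+4}}$ are at most $\eta$ when $C_*$ is large.

The bounds on $\kappa$ show that, from $t$ to $t+4$, the normalized exponent
in~\eqref{eq.scale} changes by
\[
  O\Bigl(\frac{p^{-k}\log(n+k)}{\log(1/\delta)}\Bigr)
  =O\bigl((k+1)p^{-k}/C_*\bigr).
\]
These changes sum to at most $1/8$ for large $C_*$. This completes the induction
and proves part~1.

\paragraph{The consensus value.}
If $k^*=\infty$, then $\one\tr u^t=0$ for all $t$, so $v=c$.

Otherwise, let $t^*=4k^*$ and $s=s_{t^*}$. Then $\one\tr u^{t^*}=0$ and
$u^{t^*}=s(Kz^\dagger+O(\eta))$. Since also $\norm{u^{t^*}}\le\eta$,
\[
  \one\tr u^{t^*+1}=\one\tr Q(u^{t^*})
  =s^p\bigl(\one\tr Q_0(Kz^\dagger)+O(\eta)\bigr).
\]
By~\eqref{eq.ansatz} and~\eqref{eq.gap}, $\norm{u^{t^*+1}}=O(\eta s)$. From this
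time on, the norm does not increase and the spread decays geometrically, by
Lemma~\ref{lem.basic}. Moreover,
\[
  |\tilde g(x,y)|\le C\max\{|x|,|y|\}^{p-1}|y-x|.
\]
Hence all later changes in $\one\tr u^t$ sum to $O((\eta s)^p)$. It follows that
\[
  N(v-c)=s^p\bigl(\one\tr Q_0(Kz^\dagger)+O(\eta)\bigr).
\]
For small $\eta$, this has sign $\varsigma$ by Lemma~\ref{lem.graph}(4). \qed

\subsection{Theorem~\ref{thm.main}}

The locally unbiased case is Lemma~\ref{lem.basic}(2). Assume that $a$ is not
locally unbiased.

Rational trajectories can be computed exactly. Also, $v>c$ holds if and only if
all opinions exceed $c$ at some time. So the three problems belong to the stated
classes.

For hardness, apply Lemma~\ref{lem.sim}. Take $\varsigma=-1$ if the opinion
interval was reflected, and $\varsigma=1$ otherwise. In the original coordinates,
$v>c$ holds exactly when $\mathcal M$ halts. All opinions stay within $\eta$ of
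$c$, so the sign of a non-zero $u_i^t$ determines the group of agent $i$.
By~\eqref{eq.ansatz} and Lemma~\ref{lem.graph}(5), $u_{i_1}^t$ is positive for
$t<4k^*$, and is negative at $t=4k^*$ if $k^*$ is finite. On odd inputs,
$u_{i_2}^t$ is negative when $\mathcal M$ is in state $\mk$ at step
$\lfloor t/4\rfloor$, and is positive otherwise. This proves the three claims for
a complete graph with nearly uniform weights.

To remove the weights, choose $R$ so that every $RP_{ij}$ is an integer at least
$2$. Replace agent $i$ by copies $(i,k)$, for $k\in\mathbb Z/R\mathbb Z$. Let
$(i,k)$ be influenced, with weight $1$, by the agents $(j,k+l)$ for all $j$ and
all $0\le l<RP_{ij}$. This graph is strongly connected and has all self-loops.
Since $P$ is doubly stochastic, all in-degrees and out-degrees equal $R$. If
every copy of $i$ starts at $x_i^0$, then every copy has opinion $x_i^t$ at time
$t$. The three reductions therefore carry over. \qed

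\subsection{Theorem~\ref{thm.robust}}\label{app.robust}

\paragraph{Membership.}
Along a $k$-bit run, each end of the opinion interval moves outward by at most
$2^{-k}$ per step. The total over $2^{k-4}$ steps is $1/16<0.104$, so no run
visits both target boxes in that time. It therefore suffices to iterate with
rounding to $k$ bits and report the first box reached. This takes polynomial
space.

\paragraph{The source problem.}
A \emph{majority program} has $n$ bits with given initial values in $\{-1,1\}$.
Each bit has three inputs, which are other bits or constants, with repetitions
allowed. A \emph{sweep} replaces each bit in turn by the majority of its inputs.
Suppose that a designated output bit is constant from the end of sweep $2^n$ on.
Finding its final value is PSPACE-hard.

To see this, take a circuit for one step of a polynomial-space Turing machine
whose halting configurations are fixed points. Remove negations by carrying each
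wire together with its complement. Write conjunctions and disjunctions as
majorities with a constant. List the gates in topological order, followed by the
configuration bits, which copy the output gates.

\paragraph{Coordinates and parameters.}
Use the coordinate $w=20x-10\in[-10,10]$, so that
\[
  a(w,v)=\tfrac14\bigl(3+\gamma(w)\gamma(v)\bigr),\qquad f(w,v):=a(w,v)(v-w).
\]
A prime denotes the value at the next time, and all implicit constants below are
absolute. Fix a small absolute rational $\eta>0$. Put $L=\lceil60/\eta\rceil$ and
$T_0=2Ln2^n$. Let $\theta=2^{-O(n)}$ be a power of $1/2$ that is at most $1/T_0$
and sufficiently small in terms of $\eta$. Define $k$ by $2^{-k}=\theta^{10}$.

A stochastic matrix $P_0$ is described below, with any unspecified weight placed
on self-loops. The instance uses
$P=(1-\theta^{10})P_0+\theta^{10}\one\one\tr/N$, which is admissible. Every
$k$-bit run follows the update for $P_0$ up to an error $O(\theta^{10})$ per step.
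Fix any such run.

There are five \emph{control agents}, denoted by the same letters as their
opinions.
\begin{itemize}
\item The \emph{poles} $p$ and $q$ start at $10$ and $-10$. They give weight
  $\theta^9$ to $m_p$ and $m_q$, respectively.
\item The \emph{judge} $y$ starts at $0$. It gives weight $\theta^3$ to each pole
  and weight $\theta^4$ to the output gate.
\item The \emph{mediators} $m_p$ and $m_q$ start at $0$. Each gives weight
  $\theta$ to its own pole and weight $\theta$ to $y$.
\end{itemize}
All other agents form the \emph{circuit}. Each gives weight $\theta^8$ to $p$,
and divides its remaining weight in the proportions described next.

\paragraph{Step 1: the circuit runs the program.}
The two constants are agents that start at $\pm2$ and listen to themselves. Each
bit has a \emph{gate} agent, which starts at twice the bit's initial value. It
also has two directed cycles of length $2Ln$, called \emph{clocks}, in which each
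agent listens to the next. One clock holds values in $\{2,6\}$, and the other
holds their negatives. All assessments within a clock equal $1$, so its values
rotate. Up to time $\theta^{-4}$, the accumulated error in the clocks and
constants is $O(\theta^4)$.

Gate $i$ gives proportion $\eta/3$ to each input, and proportion $(1-\eta)/2$ to
one agent in each of its clocks. Divide each period into $n$ blocks of $2L$
steps. Initialize the clocks so that these two agents show $\pm R$, where $R=2$
in the first half of block $i$ and $R=6$ at all other times. One has
\[
  \tfrac12\bigl(f(w,R)+f(w,-R)\bigr)=\tfrac14\bigl(R\gamma(w)-3w\bigr),\qquad
  f(w,v)=\tfrac34v+O(|w|).
\]
So, up to time $\theta^{-4}$, a gate $w$ with inputs $v_1,v_2,v_3$ satisfies
\begin{equation}\label{eq.gate}
  w'=\tfrac14\bigl(w+R\gamma(w)\bigr)+\tfrac\eta4(v_1+v_2+v_3)
  +O(\eta|w|+\theta^4).
\end{equation}

Say that an agent \emph{holds} the bit $b$ if $|w-2b|\le1/3$. When $R=6$ and
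$bw\ge1$, Equation~\eqref{eq.gate} gives
\begin{equation}\label{eq.hold}
  |w'-2b|\le\tfrac14|w-2b|+O(\eta).
\end{equation}
Thus a gate keeps its bit outside its own block.

Suppose that, during its block, its inputs hold bits with majority $1$. Then
$v_1+v_2+v_3\ge1$. While $R=2$, the first term of~\eqref{eq.gate} lies between
$w/4$ and $3w/4$. Hence $w'\ge w+\eta/5$ if $w<0$, and $w'\ge\eta/5$ if $w\ge0$.
After $L$ steps, $w$ is positive. Then $R=6$, and $w'\ge w+\eta/5$ as long as
$0\le w\le1$. Once $w\ge1$, Equation~\eqref{eq.hold} applies. So the gate holds
$1$ at the end of its block. Majority $-1$ is symmetric.

Each period therefore performs one sweep, and the output gate holds the answer
from time $T_0$ to time $\theta^{-4}$. Assume that the answer is $1$. For the
answer $-1$, negate all opinions and exchange the poles in the argument below,
which does not depend on which pole the circuit listens to.

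\paragraph{Step 2: the judge becomes conservative.}
Up to time $\theta^{-4}$, the poles are within $O(\theta^5)$ of $\pm10$. At time
$T_0$ one has $|y|=O(\theta^3T_0)=O(\theta^2)$. After $T_0$ the output gate $v$
is at least $5/3$, so $f(y,v)\ge1/3$ while $|y|\le1$. In that range,
\[
  y'-y=\theta^3\bigl(\tfrac72y+\theta f(y,v)+O(\theta^5)\bigr)
  \ge\tfrac72\theta^3\bigl(y+\tfrac\theta{14}\bigr).
\]
The quantity $y+\theta/14$ starts above $\theta/20$ and grows geometrically. So
$y>1$ at some time $t_1=T_0+O(\theta^{-3}\log(1/\theta))<\theta^{-4}$. From now
on, the output gate is treated only as a bounded disturbance.

\paragraph{Step 3: the judge and mediators are balanced on average.}
Define
\begin{gather*}
  F_y=f(y,p)+f(y,q),\\
  F_p=f(m_p,p)+f(m_p,y),\qquad F_q=f(m_q,q)+f(m_q,y),
\end{gather*}
and let $\mathcal R=|F_y|+|F_p|+|F_q|$. Each of the agents $y,m_p,m_q$ obeys an
equation
\[
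  w'=w+h\bigl(F(w,\vartheta)+O(\theta)\bigr),\qquad h\in\{\theta,\theta^3\}.
\]
Here $F$ is bounded and Lipschitz, and the pair $\vartheta$ of neighboring
opinions moves by $O(h\theta)$ per step. The bounded function
$U(w,\vartheta)=\int_0^wF(s,\vartheta)\,ds$ therefore changes by
$hF^2+O(h\theta)$ per step.

Sum over the $T_1=\lceil\theta^{-37/4}\rceil$ steps starting at $t_1$. This gives
$\sum F^2=O(1/h+\theta T_1)=O(\theta T_1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.avg}
  \theta^9\sum_{t=t_1}^{t_1+T_1-1}\mathcal R_t=O(\theta^{1/4}).
\end{equation}

\paragraph{Step 4: the progressive pole crosses over.}
Let
\[
  \Theta(q)=\max\bigl\{\tfrac34(q+1),\tfrac{21}{20}(q+1)\bigr\},\qquad
  V=p+\Theta(q).
\]
At time $t_1$ one has $V=3.25+O(\theta^5)$. The claim is that, during these $T_1$
steps and until $q$ first reaches $1.05$,
\begin{equation}\label{eq.inv}
  y\ge1\qquad\text{and}\qquad V\ge3.24.
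\end{equation}
Assume that~\eqref{eq.inv} has held so far and that $q<1.05$. Then $p\ge1.0875$
and $p-q\ge0.03$. With $\alpha=(3+\gamma(q))/4$, one has
$F_y=(p-y)-\alpha(y-q)$.

First consider $y$. Evaluated at $y=1$, the force $F_y$ is at least
$2.24-\Theta(q)-\alpha(1-q)$. This is at least $1.24$ for $q\le-1$, at least
$0.19-0.05q$ for $|q|\le1$, and at least $0.0875$ for $1\le q<1.05$. The judge
moves by $O(\theta^3)$ per step, and it moves upward whenever it is that close to
$1$. Hence $y'\ge1$.

Next consider $V$. Put $X=-f(p,m_p)$ and $Y=f(q,m_q)$, so that
\[
  p'=p-\theta^9X+O(\theta^{10}),\qquad q'=q+\theta^9Y+O(\theta^{10}).
\]
Put also
\[
  r_p=\frac1{a(p,m_p)}+\frac1{a(m_p,y)},\qquad
  r_q=\frac1{a(q,m_q)}+\frac1{a(m_q,y)}.
\]
Both lie in $[2,4]$. The definitions of $F_p$ and $F_q$ give
$p-y=r_pX+O(\mathcal R)$ and $y-q=r_qY+O(\mathcal R)$. Combining these with the
formula for $F_y$,
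\begin{equation}\label{eq.flux}
  X=\frac{\alpha r_q}{r_p}\,Y+O(\mathcal R),\qquad
  Y=\frac{p-q}{(1+\alpha)r_q}+O(\mathcal R)\ge\frac{0.03}8-O(\mathcal R).
\end{equation}

Let $\Theta'(q)$ be $3/4$ for $q\le-1$ and $21/20$ otherwise. Then
\begin{equation}\label{eq.ratio}
  X\le\Theta'(q)\,Y+O(\mathcal R).
\end{equation}
Indeed, if $Y<0$, then~\eqref{eq.flux} shows that $X$ and $Y$ are both
$O(\mathcal R)$. If $Y\ge0$, then $m_q\ge q$. Writing $\xi=\gamma(q)$ and
$\zeta=\gamma(m_q)\ge\xi$, one obtains
\[
  \frac{\alpha r_q}{r_p}\le
  \frac{3+\xi}2\Bigl(\frac1{3+\xi\zeta}+\frac1{3+\zeta}\Bigr).
\]
For $\xi=-1$, the right side is $6/(9-\zeta^2)\le3/4$. For $\xi\le0$, both
denominators are at least $3+\xi$, so it is at most $1$. For $\xi\ge0$, it is at
most $\frac{3+\xi}{2(3+\xi^2)}+\frac12\le\frac{21}{20}$, because
$11\xi^2-10\xi+3>0$. This proves~\eqref{eq.ratio}.

Since $\Theta$ is convex, Equation~\eqref{eq.ratio} gives
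$V'-V\ge-O(\theta^9\mathcal R+\theta^{10})$. By~\eqref{eq.avg}, the total loss in
$V$ is $O(\theta^{1/4})$. This proves the claim~\eqref{eq.inv}.

If $q$ stayed below $1.05$ for all $T_1$ steps, then~\eqref{eq.avg}
and~\eqref{eq.flux} would make it increase by at least
$\frac{0.03}8\theta^{-1/4}-O(\theta^{1/4})>20$. This is impossible. So there is a
time $t_2\le t_1+T_1$ at which both poles are at least $1.05$.

\paragraph{Step 5: all other agents follow.}
During the next $\lceil\theta^{-17/2}\rceil$ steps, the poles move by
$O(\theta^{1/2})$ and stay above $1.045$. In $P_0$, every other agent gives
weight at least $\theta^8$ to a pole, and $a\ge1/2$. The deficit
$\mathcal D=\max_i\max\{1.045-w_i,0\}$ therefore satisfies
\[
  \mathcal D'\le(1-\theta^8/2)\,\mathcal D+O(\theta^{10}).
\]
At the end of this period, $\mathcal D=O(\theta^2)$. So every $w_i$ is at least
$1.04$, that is, every $x_i$ is at least $0.552$. The total time is
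$O(\theta^{-37/4})\le2^{k-4}$.

The instance has $O(n^2)$ agents and weights of $O(n)$ bits, and $k=O(n)$. It is
computed in polynomial time, satisfies the promise, and has the same answer as
the majority program. Finally, an approximation of the consensus value to within
$0.05$ separates values at least $0.552$ from values at most $0.448$. \qed

\end{document}
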